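# A SHORT CONVERGENCE PROOF FOR TWO-LEVEL NORMALIZED FEDERATED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the convergence theorem of Anonymous (2027) for federated optimization with normalized client and server steps under $(L_0,L_1)$-smoothness. The proof pairs every stochastic gradient with one vector, the difference between the ideal direction and the server direction. Both normalizations then reduce to a single scalar inequality. No surrogate gradient is constructed, no cases are distinguished, and no external lemma is invoked. We recover the non-convex theorem with its original stepsizes and constants under a weaker norm-dispersion assumption. The same one-round estimate gives the convex guarantee, corrected at horizon one, and the extensions to mini-batching, partial participation, and heavy-tailed noise. It also gives a guarantee without any dispersion assumption.

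## 1 INTRODUCTION

Federated methods alternate between local training on clients and aggregation on a server (McMahan et al., 2017). When curvature can grow with the gradient norm, as in the $(L_0,L_1)$-smooth model (Zhang et al., 2020a;b), it is useful to fix the length of the steps in both stages. Anonymous (2027) analyzes the resulting two-level normalized method. The main theorem of that work bounds the expected gradient norm by a decreasing optimization term and an error floor. The floor consists of averaged noise and the dispersion $\delta$ of the gradient norms within a round.

The original proof rescales the aggregated displacement by the harmonic mean of the gradient norms and shows that the result approximates the true gradient. It converts this approximation into a descent bound, then treats large and small gradients separately. We ask: *can the theorem be proved directly from the server direction, without first turning the aggregate into a gradient estimate?*

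It can. Let $u$ be the server direction, $w$ the normalized true gradient, and $z=w-u$. Among unit vectors, $u$ has the largest average inner product with the normalized stochastic gradients $\hat g$. The numbers $\langle\hat g,z\rangle\in[-2,2]$ therefore have nonpositive mean. Multiplying them by a common weight $h\ge0$ preserves that sign. Multiplying them by the actual norms $\|g\|$ instead costs at most twice the mean of $|\|g\|-h|$. This is the whole treatment of normalization bias.

Our contributions are as follows.

- **A direct proof at full strength.** Appendix A proves the main theorem from the assumptions, using the observation above, one three-step chain of estimates, and a variance bound.
- **One estimate for all settings.** The one-round estimate is deterministic and holds for any client set and any oracle outputs. The convex guarantee and the extensions follow from it.
- **A free common scale.** Any $h\ge0$ can replace the harmonic mean. A median gives the smallest dispersion, and the choice $h=\|\nabla f(x_t)\|$ removes the dispersion assumption.

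## 2 PROBLEM SETUP AND TWO-LEVEL NORMALIZED ALGORITHM

We use the setting of Anonymous (2027) and keep its numbering of assumptions and theorems. A system of $m$ workers minimizes

$$f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}[f_i(x,\xi)],\qquad x\in\mathbb R^d .$$

### 2.1 Assumptions on the Objective

**Assumption 2.1 (Lower boundedness).** The function $f$ is bounded below by a real number $f^*$.

**Assumption 2.2 ($(L_0,L_1)$-smoothness).** There are $L_0,L_1\ge0$ such that each $\phi\in\{f,f_1,\dots,f_m\}$ satisfies

$$\|\nabla\phi(y)-\nabla\phi(x)\|\le(L_0+L_1\|\nabla\phi(x)\|)\,\|y-x\|\qquad\text{whenever }L_1\|y-x\|\le1 .$$

### 2.2 Assumptions on Stochastic and Heterogeneous Noise

**Assumption 2.3 (Local stochastic noise).** For all $i$ and $x$, with $\xi\sim\mathcal D_i$,

$$\mathbb E[\nabla f_i(x,\xi)]=\nabla f_i(x),\qquad\mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma_{loc}^2 .$$

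**Assumption 2.4 (Worker heterogeneity).** For all $i$ and $x$, we have $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_{glob}$.

### 2.3 Two-Level Normalized Algorithm

Write $\hat v:=v/\|v\|$ for $v\ne0$, and $\hat0:=0$. The original analysis assumes that, almost surely, no zero vector is normalized. We allow zero vectors.

> **Algorithm 1** (Anonymous, 2027). Fix $x_0\in\mathbb R^d$, an integer $K\ge1$, and $\eta_{loc},\eta_{glob}>0$. For $t=0,\dots,T-1$:
>
> 1. The server selects a set $S_t$ of $n$ workers.
> 2. Each worker $i\in S_t$ sets $x^i_{t,0}=x_t$. For $k=0,\dots,K-1$, it draws a fresh independent sample and computes
> $$g^i_{t,k}=\nabla f_i(x^i_{t,k},\xi^i_{t,k}),\qquad x^i_{t,k+1}=x^i_{t,k}-\eta_{loc}\,\hat g^i_{t,k}.$$
> 3. The server sets $\Delta_t=\frac1n\sum_{i\in S_t}(x^i_{t,K}-x_t)$ and $x_{t+1}=x_t+\eta_{glob}\hat\Delta_t$.

### 2.4 Normalization Bias

Let $\operatorname{avg}$ denote the average over the $nK$ pairs $(i,k)$ of round $t$. The dispersion around a scale $h\ge0$ is

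$$D_t(h):=\operatorname{avg}\big|\,\|g^i_{t,k}\|-h\,\big| .$$

**Assumption 2.5 (Norm dispersion).** For each $t<T$, there is a random variable $h_t\ge0$ with $\mathbb E[D_t(h_t)]\le\delta$.

The original assumption is the special case in which $h_t$ is the harmonic mean $(\operatorname{avg}\|g^i_{t,k}\|^{-1})^{-1}$. Our results therefore hold with the original $\delta$. The best choice of $h_t$ is a median of the norms, since a median minimizes $D_t$.

### 2.5 Notation

Norms are Euclidean. We write $F_t:=f(x_t)-f^*$ and $G_t:=\|\nabla f(x_t)\|$. The oracle error and the worker-sampling error of round $t$ are

$$Z_t:=\operatorname{avg}\big[\nabla f_i(x^i_{t,k})-g^i_{t,k}\big],\qquad W_t:=\nabla f(x_t)-\operatorname{avg}\nabla f_i(x_t).$$

Full participation means $n=m$, in which case $W_t=0$.

## 3 MAIN CONVERGENCE RESULTS

All results use the original stepsize conditions: for a parameter $\lambda>0$,

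$$\eta_{loc}\le\frac{\lambda}{8K(L_0+L_1\sigma_{glob}+L_1\lambda)},\qquad\eta_{glob}\le\frac{\lambda}{2(L_0+L_1\lambda)}.\tag{1}$$

### 3.1 Non-Convex Case

**Theorem 3.1 (Non-convex).** *Under Assumptions 2.1–2.5 and condition (1), Algorithm 1 with full participation satisfies*

$$\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|\le\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac{2F_0}{\eta_{glob}T}+4\left(\frac{\sigma_{loc}}{\sqrt{mK}}+\delta\right)+\lambda .$$

Appendix A contains the proof. With $\lambda=\varepsilon/2$ and the largest server stepsize, the first term equals $8L_0F_0/(\varepsilon T)+4L_1F_0/T$. The bound thus comes within $\varepsilon$ of the floor after $\mathcal O(L_0F_0/\varepsilon^2+L_1F_0/\varepsilon)$ rounds, which is the original two-phase rate.

### 3.2 Convex Case

**Assumption 3.2 (Convexity).** The function $f$ is convex and has a minimizer $x^*$, and $f^*=f(x^*)$.

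**Theorem 3.3 (Convex).** *Add Assumption 3.2 to the hypotheses of Theorem 3.1. Let $R_T\ge\eta_{glob}/2$ be a constant such that $\max_{0\le t<T}\|x_t-x^*\|\le R_T$ almost surely. Then*

$$\mathbb E[F_T]\le\left(1-\frac{\eta_{glob}}{2R_T}\right)^TF_0+4R_T\left(\frac{\sigma_{loc}}{\sqrt{mK}}+\delta\right)+R_T\lambda .$$

The condition $R_T\ge\eta_{glob}/2$ is absent from the original statement. For $T\ge2$ it holds automatically in the original setting, because $\Delta_0\ne0$ gives $\eta_{glob}=\|x_1-x_0\|\le2R_T$. For $T=1$ the bound can fail without it. Appendix B gives the proof and a counterexample.

## 4 EXTENSIONS

Each extension changes only the quantity $\sigma_{loc}/\sqrt{mK}+\delta$. We say that *the guarantees hold with residual $r$* if the bound of Theorem 3.1 holds with $r$ in place of that quantity, and the same is true of Theorem 3.3 under its hypotheses on convexity and $R_T$.

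### 4.1 Mini-Batching and Partial Participation

Throughout this section, $g^i_{t,k}$ is the mean of $B$ independent stochastic gradients at $x^i_{t,k}$. The set $S_t$ is a uniformly random set of $n$ workers, independent of the past. Assumption 2.5 refers to these gradients and workers.

**Theorem 4.1 (Mini-batching and partial participation).** *Under Assumptions 2.1–2.5 and condition (1), the guarantees hold with residual*

$$r=\frac{\sigma_{loc}}{\sqrt{nKB}}+\frac{\sigma_{glob}}{\sqrt n}+\delta .$$

### 4.2 Heavy-Tailed Local Noise

**Assumption 4.2 (Heavy-tailed local noise).** The oracle is unbiased, and there is $p\in(1,2]$ such that $\mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^p\le\sigma_{loc}^p$ for all $i$ and $x$.

**Theorem 4.3 (Heavy-tailed local noise).** *If Assumption 4.2 replaces Assumption 2.3 in Theorem 4.1, the guarantees hold with residual*

$$r=\frac{3\sigma_{loc}}{(nKB)^{(p-1)/p}}+\frac{\sigma_{glob}}{\sqrt n}+\delta .$$

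This implies the original heavy-tailed theorem, which is stated up to universal constants.

### 4.3 Removing the Dispersion Assumption

The last result has no counterpart in Anonymous (2027).

**Theorem 4.4 (No dispersion assumption).** *Theorems 3.1, 3.3, and 4.1 hold without Assumption 2.5 if $\delta$ is replaced by $\sigma_{loc}/\sqrt B+\sigma_{glob}$, where $B=1$ in the first two.*

Dispersion can be positive even when $\sigma_{loc}=\sigma_{glob}=0$ (Anonymous, 2027, Appendix E). Theorem 4.4 shows that this part of the dispersion, which comes from local drift, need not enlarge the bound. All three extensions are proved in Appendix C.

## 5 COMPARISON WITH PRIOR WORKS

**The original analysis.** The algorithm, the idea of comparing gradient norms with a common scale, and the original forms of Theorems 3.1, 3.3, 4.1, and 4.3 are due to Anonymous (2027). Appendix B of that work is the only earlier proof of Theorem 3.1 that we know. It carries the random harmonic scale through a five-term descent bound, then analyzes $G_t\ge\lambda$ and $G_t<\lambda$ separately. Our drift estimate, variance calculation, telescoping, and convex recursion are the standard ones also used there.

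**Normalized descent with inexact gradients.** The usual tool for normalized methods is an alignment lemma such as $\langle a,\hat v\rangle\ge\|a\|-2\|a-v\|$. See Hübler et al. (2025, Lemma 7), and Cutkosky & Mehta (2020) for an earlier form. It could be combined with Lemma F.1 of Anonymous (2027) to shorten the original proof. That route must still define a rescaled surrogate $v$, bound its distance from the mean stochastic gradient, and prove the alignment lemma. Here the scalar inequality (2) takes the place of these three steps. It applies to the mean stochastic gradient itself, and the common scale appears nowhere else in the derivation.

**Linear minimization oracles.** Pairing the gradient error with the difference between an ideal and an actual direction is a device from stochastic Frank–Wolfe analysis; see the proof of Theorem 2 in Reddi et al. (2016). Pethick et al. (2025) develop the view of normalization as linear optimization over a ball. We borrow this device and apply it to the individual client gradients, so that it handles the local normalization together with the server normalization.

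**Generalized smoothness.** The server stepsize in (1) appears in Lobanov & Gasnikov (2025), whose analysis also distinguishes cases relative to $\lambda$. Other analyses of normalized methods absorb the $L_1$ term directly into the descent term (e.g., Khirirat et al., 2025). We do the same. Reading (1) term by term bounds both curvature and drift by multiples of $G_t+\lambda$, whatever the size of $G_t$.

## 6 CONCLUSION

The convergence theorem for two-level normalization follows from the optimality of the server direction, together with elementary smoothness and variance estimates. The harmonic mean plays no special role, and the two phases of the rate do not require two cases in the proof.

# APPENDIX

## A PROOF OF THEOREM 3.1

**Lemma A.1 (One round).** *Under Assumptions 2.2 and 2.4 and condition (1), for any set $S_t$, any vectors $g^i_{t,k}$ used in Algorithm 1, and any $h\ge0$,*

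$$G_t-\frac{F_t-F_{t+1}}{\eta_{glob}}\le2D_t(h)+2\|Z_t+W_t\|+\frac38(G_t+\lambda).$$

*Proof.* **Normalization.** Let $w$ and $u$ be the normalizations of $\nabla f(x_t)$ and $\operatorname{avg}\hat g^i_{t,k}$, and put $z:=w-u$. Then $x_{t+1}=x_t-\eta_{glob}u$ and $\|z\|\le2$. Since $u$ maximizes $\langle\operatorname{avg}\hat g^i_{t,k},\cdot\rangle$ over the unit ball, $\operatorname{avg}\langle\hat g^i_{t,k},z\rangle\le0$. Hence

$$\operatorname{avg}\langle g^i_{t,k},z\rangle\le\operatorname{avg}\Big[\big(\|g^i_{t,k}\|-h\big)\langle\hat g^i_{t,k},z\rangle\Big]\le2D_t(h).\tag{2}$$

**Smoothness.** Dropping terms from the denominators in (1) gives

$$\eta_{glob}L_0\le\tfrac\lambda2,\qquad\eta_{glob}L_1\le\tfrac12,\qquad K\eta_{loc}(L_0+L_1\sigma_{glob})\le\tfrac\lambda8,\qquad K\eta_{loc}L_1\le\tfrac18 .$$

We also have $\|x^i_{t,k}-x_t\|\le k\eta_{loc}$ and $\|\nabla f_i(x_t)\|\le G_t+\sigma_{glob}$. Assumption 2.2 therefore applies to the server step and the local trajectories. For $s\in[0,1]$ it yields

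$$\|\nabla f(x_t-s\eta_{glob}u)-\nabla f(x_t)\|\le s\,\frac{G_t+\lambda}2,\tag{3}$$

$$\operatorname{avg}\|\nabla f_i(x^i_{t,k})-\nabla f_i(x_t)\|\le\operatorname{avg}\Big[\frac kK\Big]\frac{G_t+\lambda}8\le\frac{G_t+\lambda}{16}.\tag{4}$$

**Descent.** Now

$$\begin{aligned}
G_t-\frac{F_t-F_{t+1}}{\eta_{glob}}
&\overset{①}{=}\langle\nabla f(x_t),w\rangle-\int_0^1\langle\nabla f(x_t-s\eta_{glob}u),u\rangle\,ds\\
&\overset{②}{\le}\langle\nabla f(x_t),z\rangle+\frac14(G_t+\lambda)\\
&\overset{③}{\le}2D_t(h)+2\|Z_t+W_t\|+\frac38(G_t+\lambda).
\end{aligned}$$

Here ① is the fundamental theorem of calculus, and ② uses (3) and $\|u\|\le1$. For ③, pair the identity

$$\nabla f(x_t)=\operatorname{avg}g^i_{t,k}+(Z_t+W_t)+\operatorname{avg}\big[\nabla f_i(x_t)-\nabla f_i(x^i_{t,k})\big]$$

with $z$, and use (2), (4), and $\|z\|\le2$. □

*Proof of Theorem 3.1.* Since $\|x_t-x_0\|\le t\eta_{glob}$, the variables $F_t$ and $G_t$ are bounded. Full participation gives $W_t=0$.

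Order the samples of round $t$ by $k$ and then by $i$. Each query point is determined by earlier samples, so the $mK$ errors averaged in $Z_t$ are martingale differences. They are therefore orthogonal in $L^2$, and

$$\mathbb E\|Z_t\|\le(\mathbb E\|Z_t\|^2)^{1/2}\le\frac{\sigma_{loc}}{\sqrt{mK}} .$$

Apply Lemma A.1 with $h=h_t$, enlarge $3/8$ to $1/2$, and take expectations. With $r=\sigma_{loc}/\sqrt{mK}+\delta$, rearranging gives

$$\mathbb E[G_t]\le\frac{2(\mathbb E[F_t]-\mathbb E[F_{t+1}])}{\eta_{glob}}+4r+\lambda .\tag{5}$$

Average over $t<T$ and use $F_T\ge0$. □

## B PROOF OF THEOREM 3.3

*Proof.* For $t<T$, convexity gives $F_t\le\langle\nabla f(x_t),x_t-x^*\rangle\le R_TG_t$. Put $q:=\eta_{glob}/(2R_T)\in(0,1]$ and $c:=R_T(4r+\lambda)$. Substituting $\mathbb E[G_t]\ge\mathbb E[F_t]/R_T$ into (5) gives

$$\mathbb E[F_{t+1}]-c\le(1-q)\big(\mathbb E[F_t]-c\big).$$

Since $1-q\ge0$, we may iterate to obtain $\mathbb E[F_T]\le(1-q)^TF_0+c$. □

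**Remark B.1 (Horizon one).** Take $d=m=K=T=1$ and $f(x)=x^2/2$ with exact gradients. Then $L_0=1$ and $L_1=\sigma_{loc}=\sigma_{glob}=\delta=0$. The values $\lambda=2$, $\eta_{loc}=1/4$, and $\eta_{glob}=1$ satisfy (1). With $x_0=R_1=0.1$, we get $x_1=-0.9$ and $F_1=0.405$. The right-hand side in Theorem 3.3 would be $(1-5)(0.005)+0.2=0.18$. The condition on $R_T$ therefore cannot be dropped when $T=1$.

## C EXTENSION PROOFS

Both guarantees were derived from (5), so it suffices to establish (5) with the stated residual. By Lemma A.1, it holds whenever $r\ge\mathbb E\|Z_t\|+\mathbb E\|W_t\|+\delta$.

### C.1 Extension to mini-batches and partial participation

*Proof of Theorem 4.1.* Conditionally on the past and on $S_t$, the vector $Z_t$ is an average of $nKB$ martingale differences with second moments at most $\sigma_{loc}^2$. Hence $\mathbb E\|Z_t\|\le\sigma_{loc}/\sqrt{nKB}$.

Next condition on $x_t$ and set $a_i:=\nabla f(x_t)-\nabla f_i(x_t)$, so that $W_t=\frac1n\sum_{i\in S_t}a_i$. The $m$ vectors $a_i$ sum to zero, so

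$$\sum_{i\ne j}\langle a_i,a_j\rangle=-\sum_i\|a_i\|^2\le0 .$$

All pairs of workers are equally likely to be selected. The cross terms in $\mathbb E\|W_t\|^2$ therefore have nonpositive sum, and the diagonal terms contribute at most $\sigma_{glob}^2/n$. Thus $\mathbb E\|W_t\|\le\sigma_{glob}/\sqrt n$. □

### C.2 Extension to heavy-tailed stochastic gradients

*Proof of Theorem 4.3.* The bound on $W_t$ is unchanged. For $Z_t$ we use the classical truncation argument, and we may assume $\sigma_{loc}>0$.

Write $Z_t=\frac1N\sum_{j=1}^NX_j$, where $N=nKB$ and the $X_j$ are the single-sample martingale differences. Put $\tau:=N^{1/p}\sigma_{loc}$, $Y_j:=X_j\mathbf 1\{\|X_j\|\le\tau\}$, and $V_j:=X_j-Y_j$. Then

$$\mathbb E\|Y_j\|^2\le\tau^{2-p}\sigma_{loc}^p=\frac{\tau^2}N,\qquad\mathbb E\|V_j\|\le\tau^{1-p}\sigma_{loc}^p=\frac\tau N .$$

Let $\mathbb E_{j-1}$ denote expectation given the history before sample $j$. Since $\mathbb E_{j-1}X_j=0$,

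$$\sum_jX_j=\sum_j(Y_j-\mathbb E_{j-1}Y_j)+\sum_j(V_j-\mathbb E_{j-1}V_j).$$

The first sum on the right has expected norm at most $\tau$, by orthogonality and because centering does not increase second moments. The second has expected norm at most $2\tau$, by the triangle inequality. Hence $\mathbb E\|Z_t\|\le3\tau/N=3\sigma_{loc}/N^{(p-1)/p}$. □

### C.3 Extension without the dispersion assumption

*Proof of Theorem 4.4.* Take $h=G_t$ in Lemma A.1. The triangle inequality, (4), and Assumption 2.4 give

$$D_t(G_t)\le\operatorname{avg}\|g^i_{t,k}-\nabla f(x_t)\|\le\operatorname{avg}\|g^i_{t,k}-\nabla f_i(x^i_{t,k})\|+\frac{G_t+\lambda}{16}+\sigma_{glob}.$$

The first term on the right has expectation at most $\sigma_{loc}/\sqrt B$. The second raises the coefficient $3/8$ in Lemma A.1 to $1/2$, which is the value used to derive (5). Thus (5) holds with $\sigma_{loc}/\sqrt B+\sigma_{glob}$ in place of $\delta$. □
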